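# The Flattest Global Minima of Deep ReLU Networks: Sharp Bounds on Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum eigenvalue of the Fisher information matrix (FIM) at a global minimum limits the learning rates at which that minimum is stable. Karakida, Akaho and Amari found that it is of order $M$ for a random network of width $M$. This paper determines how much flatter the other global minima can be. For a random ReLU teacher of depth $L$ and polynomially many samples, the least maximum eigenvalue in the teacher's architecture is of order $M^{1-1/L}$. In larger architectures the obstruction disappears: every ReLU network with at least two hidden layers has an arbitrarily flat copy that has the same depth and computes exactly the same function. Leaving aside the output bias, the least maximum eigenvalue at width $N$ is of order $1$, $N^{-2/3}$ and $N^{-1}$ for $L=2$, $L=3$ and $L\ge4$, respectively, for every nonconstant function that the depth can represent. Linear stability therefore excludes no function from a sufficiently wide deep ReLU network.

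## 1 Introduction

The FIM describes the curvature of the squared loss at a parameter that fits the data. Karakida, Akaho and Amari [1] computed its eigenvalue statistics for wide random networks by mean field theory. Their Theorem 4 gives a maximum eigenvalue $\lambda_{\max}$ of order $M$. Their Theorem 7 takes the random network as a global minimum and concludes that gradient descent with momentum $\mu$ cannot converge to it when the learning rate exceeds $2(1+\mu)/\lambda_{\max}$. They infer that wider and deeper networks need smaller learning rates.

That argument concerns one minimum, whereas training succeeds if it reaches any of them. To know how far the bound can be improved, one must minimize $\lambda_{\max}$ over all parameters of zero loss. We do so up to constant factors for ReLU networks.

### 1.1 Main results

First, in the teacher's own architecture, the learning rate of [1] can be improved by a factor of order $M^{1/L}$ and by no more (Theorem 1). The lower bound covers every global minimum and does not use the gradient independence assumption of [1].

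Second, we keep a function fixed and let the width grow. We find the order of the least maximum eigenvalue at every depth (Theorem 2). With one hidden layer it stays bounded away from zero. With two or more, it tends to zero apart from the unavoidable contribution of the output bias.

Third, a flat copy of the random teacher need not be very large. A polynomial increase in width brings $\lambda_{\max}$ down to $1+o(1)$, and so does a constant-factor increase in both depth and width (Theorem 3).

### 1.2 Related works

Later studies of random networks examined normalization layers [2] and the largest initial learning rate [3]. They do not optimize over minima. Dinh et al. [4] showed that rescaling can make a ReLU minimum arbitrarily sharp. Theorem 2 is a converse, at the price of width.

The flattest minima of deep *linear* networks were characterized by Mulayoff and Michaeli [5]; see [6] for recent exact results. We borrow their idea of balancing the layers.

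The closest work on nonlinear networks is [7, 8], which bounds a weighted variation norm of a network with one hidden layer by its maximum eigenvalue. The case $L=2$ of Theorem 2 is essentially theirs. Nacson et al. [8] also exhibit a function that is stable with two hidden layers but not with one. Theorem 2 shows that, under Gaussian inputs, every function of a deep ReLU network has a stable implementation.

Rarely active units are known to produce flat solutions that memorize a finite sample [9, 10]. Our copies agree with the target everywhere. The eigenvalue floor set by the output bias is discussed in [11]. One step of our lower bound uses the relation between first-layer and input derivatives from [12].

Theorem 1 requires a description of all global minima. Identifiability of ReLU networks has been proved under geometric conditions or on open sets of parameters [13–16]. We prove the version that we need as an auxiliary lemma.

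## 2 Preliminaries

### 2.1 Fisher information matrix

Let $\gamma$ be the standard Gaussian measure on the input space. Write $\hat{\mathbb E}$ for the average over $T$ independent samples from $\gamma$, or for the expectation under $\gamma$ when $T=\infty$. For a scalar model $f_\theta$ and a target $f^*$, the loss and the FIM are

$$E(\theta)=\tfrac12\hat{\mathbb E}\,(f_\theta-f^*)^2,\qquad F(\theta)=\hat{\mathbb E}\,[\nabla_\theta f_\theta\nabla_\theta f_\theta^{\top}].$$

We use two elementary facts. The maximum eigenvalue of $F$ lies between the largest and the sum of the maximum eigenvalues of its diagonal blocks. Also, $F$ dominates the outer product of the mean gradient, so

$$\lambda_{\max}(F)\ge\|\hat{\mathbb E}\nabla_\theta f_\theta\|^2. \tag{1}$$

### 2.2 Network architecture

A network of depth $L$ has $H=L-1$ hidden layers:

$$h^0=x\in\mathbb R^{M_0},\qquad u^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(u^l)\in\mathbb R^{M_l},\qquad f_\theta=u^L\in\mathbb R.$$

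Here $\phi(u)=\max(u,0)$ and $\phi'(0)=0$. Put $D^l=\operatorname{diag}\phi'(u^l)$, and let $\delta^l=\partial f_\theta/\partial u^l$ be the backpropagated signal. The derivatives with respect to $W^l$ and $b^l$ are $\delta^l(h^{l-1})^\top$ and $\delta^l$. If $E(\theta)=0$ and the hidden preactivations are nonzero on almost all inputs, then $E(\theta+\Delta)=\frac12\Delta^\top F\Delta+o(\|\Delta\|^2)$.

Let $F^\circ$ be $F$ without the row and column of the output bias. Since $\partial f_\theta/\partial b^L=1$,

$$1\le\lambda_{\max}(F)\le1+\lambda_{\max}(F^\circ). \tag{2}$$

A *rescaling* multiplies the incoming weights and bias of each hidden unit by some $s_i^l>0$ and divides its outgoing weights by $s^l_i$. It preserves the function, and replaces $h_i^l$ by $s_i^lh_i^l$ and $\delta_i^l$ by $\delta_i^l/s_i^l$. A *copy* of a network is any network that computes the same function on the whole input space.

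### 2.3 Random connectivity

As in [1], the teacher $\theta^*$ has widths $M_l=\lfloor\alpha_lM\rfloor$ for $0\le l\le H$ and independent parameters

$$W^l_{ij}\sim\mathcal N(0,\sigma_w^2/M_{l-1}),\qquad b^l_i\sim\mathcal N(0,\sigma_b^2).$$

The depth $L\ge2$ and the positive constants $\alpha_l,\sigma_w,\sigma_b$ are fixed while $M\to\infty$. The target is $f^*=f_{\theta^*}$, and $P=O(M^2)$ is the number of parameters.

## 3 The least maximum eigenvalue

### 3.1 The teacher's architecture

We first minimize over networks with the same depth and widths as the teacher.

**Theorem 1.** *There is a constant $K$ with the following property. For every $\varepsilon>0$ there are $c,C>0$ such that, for all large $M$ and every $T$ with $M^K\le T\le\infty$, with probability at least $1-\varepsilon$,*

$$c\,M^{1-1/L}\le\inf_{\theta:\,E(\theta)=0}\lambda_{\max}(F(\theta))\le C\,M^{1-1/L}.$$

The proof is in Supplementary Materials A.1–A.3.

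The exponent has a simple origin. At the teacher, the first layer contributes an eigenvalue of order $1$, and each of the other $L-1$ layers contributes one of order $M$. Rescaling whole layers preserves the product of these contributions, so the best balance is their geometric mean. The proof shows that neither rescaling individual units nor passing to an unrelated interpolant does better.

### 3.2 Wider networks

Next, take $T=\infty$ and let the hidden layers grow. The target need not be random.

**Theorem 2.** *Let $M_0\ge2$, and let $f$ be a nonconstant function computed by a ReLU network of depth $L$. Let $\Lambda(N)$ be the infimum of $\lambda_{\max}(F^\circ)$ over networks of depth $L$ that compute $f$ and have hidden widths at most $N$. As $N\to\infty$,*

$$\Lambda(N)=\begin{cases}\Theta(1),&L=2,\\ \Theta(N^{-2/3}),&L=3,\\ \Theta(N^{-1}),&L\ge4,\end{cases}$$

*with constants depending on $f$ and $L$. For $L\ge4$, the infimum of $\lambda_{\max}(F)$ is $1+\Theta(1/N)$.*

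The construction is in Supplementary Material A.4, and the proof is completed in A.5.

We replace each unit beyond the first hidden layer by many units, each responsible for one slab of the input space. Different slabs then use different parameters, which splits a large eigenvalue into many small ones. The units that select the slabs could themselves create curvature, but an exact cancellation makes their backpropagated signals vanish. The selection needs an earlier hidden layer, which explains why it is unavailable for $L=2$.

### 3.3 Size of a flat copy

The constants in Theorem 2 depend on the target. For the random teacher we can make the required size explicit.

**Theorem 3.** *Let $T=\infty$. The teacher has copies with $\lambda_{\max}(F)\to1$ in probability in each of the following architectures:*

1. *depth $L\ge3$ and any width $N$ with $N/M^{(3L-5)/(2L-4)}\to\infty$;*
2. *depth $\lceil3L/2\rceil$ and width $O(M)$, for any $L\ge2$.*

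The proof is in Supplementary Material A.6. The exponent in the first case is $2$ for $L=3$ and decreases to $3/2$. The second architecture has only $O(P)$ parameters, so Theorem 1 does not extend to all networks of comparable size.

## 4 Connections to learning strategies

### 4.1 Learning rate for stability

Call a global minimum *linearly stable* at learning rate $\eta$ if $\eta<2(1+\mu)/\lambda_{\max}(F)$. This is the condition in Lemma 6 of [1]. Let $\eta_*$ be the supremum of the learning rates at which some global minimum is linearly stable. Theorems 1–3 and (2) give the following.

**Corollary 4.** *In the setting of Theorem 1, $\eta_*$ is of order $(1+\mu)M^{-1+1/L}$. In the architectures of Theorem 3, $\eta_*\to2(1+\mu)$ in probability. If $T=\infty$, $M_0\ge2$, $L\ge3$ and $\eta<2(1+\mu)$, then every ReLU network of depth $L$ has a copy of depth $L$ that is linearly stable at $\eta$.*

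Hence the smoothness constraints that stability imposes on shallow networks [7, 8] have no width-independent analogue for deep ones in this setting.

### 4.2 Dependence on the activation

The experiments of [1] use tanh, ReLU and linear networks, and $\lambda_{\max}$ at the teacher is of order $M$ in all three. Their flattest minima differ. Take $T=\infty$ and the teacher's architecture.

Vlačić and Bölcskei [17] proved that two tanh networks with no removable units that compute the same function agree up to relabeling and sign changes. The teacher almost surely has no removable units, so every global minimum has its FIM spectrum. A linear teacher computes an affine map with slope of norm $O(1)$. Routing this map through one unit per layer gives $\lambda_{\max}=O(1)$.

The least maximum eigenvalue is therefore of order $M$ for tanh, $M^{1-1/L}$ for ReLU, and $1$ for linear networks.

## 5 Conclusion and discussion

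For ReLU networks, the eigenvalue of order $M$ found in [1] belongs to one parameterization of the target. It can be reduced to order $M^{1-1/L}$ within the architecture, and to the floor set by the output bias in a larger one.

These results concern the existence of linearly stable minima. The flat copies have large weights, so their quadratic approximation may hold only in a small neighborhood, and we do not claim that gradient descent finds them from a random start. We have not optimized $K$ in Theorem 1, and we have not shown that the sizes in Theorem 3 are necessary. The joint dependence on $M$ and $N$ between the regimes of Theorems 1 and 2 remains open.

# Supplementary Materials

## A Proofs

The positive constants $c,C$ may change from line to line and never depend on $M$, $T$ or $N$. "With high probability" means with probability $1-o(1)$.

### A.1 Activation patterns of the teacher

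Write $a=(l,i)$ for a hidden unit, $u_a$ for its preactivation, and $D_a=\mathbf 1[u_a>0]$. Put $k=2H$. For $x\sim\gamma$, a measurable set $Z$, a vector $v$ and $q>1$, Hölder's inequality gives

$$\Pr(x+v\in Z)\le\gamma(Z)^{1-1/q}e^{(q-1)\|v\|^2/2}. \tag{A.1}$$

Let $A^l=W^l\cdots W^1$, $\rho_l=2^{1-l}\sigma_w^{2l}$ and $v_a=(A^l)^\top e_i/\rho_l$. For a set $I$ of units, let $u_I=(u_a)_{a\in I}$, and let $V_I$ have columns $v_a$, $a\in I$. The first lemma says that these directions steer a few units independently. Its linearization step follows the approach of [18].

**Lemma A1.** *There is a constant $B$ such that, with high probability, $\|W^l\|\le B$ and $\|b^l\|\le B\sqrt M$ for all $l$, and there is a set $\mathcal G$ with $\gamma(\mathcal G)\ge3/4$ on which the following hold. First, $\max_a|u_a(x)|\le B\sqrt{\log M}$. Second, with $R=3B\sqrt{\log M}$, for all $|I|\le k$ and $\xi,\xi'\in[-R,R]^I$,*

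$$\|u_I(x+V_I\xi)-u_I(x+V_I\xi')-(\xi-\xi')\|_\infty\le\tfrac12\|\xi-\xi'\|_\infty. \tag{A.2}$$

*Proof.* Draw $x\sim\gamma$ independently of the teacher. By Markov's inequality, it suffices to prove the claims with high probability over both.

The norm bounds are standard and imply $\|h^l\|\le C\sqrt M$ and $\|v_a\|\le C$. Given the earlier layers, the coordinates of $u^l$ are independent centered Gaussians with variance between $\sigma_b^2$ and $C$. Thus, with high probability:

- the bound on $\max_a|u_a|$ holds;
- $\operatorname{tr}D^l=(\frac12+o(1))M_l$;
- at most $M^{2/3}\log M$ units have $|u_a|\le M^{-1/3}$.

For $a=(l,i)$ and $m<l$, the derivative $\partial u_a/\partial h^m_j$ is the inner product of row $i$ of $W^l$ with a bounded vector determined by earlier layers. A union bound gives

$$|\partial u_a/\partial h^m_j|\le M^{-1/2}\log M\quad\text{for all }a,m,j. \tag{A.3}$$

The same reasoning, applied to the row in the higher layer, gives $\nabla u_a\cdot v_b=o(1)$ uniformly when $a,b$ lie in different layers.

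For units in one layer, let $X^l=(\partial u^l/\partial x)(A^l)^\top$. Then $X^l=W^lY(W^l)^\top$, where $Y=D^{l-1}X^{l-1}$, or $Y$ is the identity if $l=1$. The matrix $Y$ is bounded and determined by earlier layers. The Hanson–Wright inequality gives, uniformly,

$$X^l_{ij}=\mathbf 1[i=j]\,\sigma_w^2\operatorname{tr}Y/M_{l-1}+o(1).$$

By induction, $X^l_{ij}=\rho_l\mathbf 1[i=j]+o(1)$. Hence $\nabla u_a\cdot v_b=\mathbf 1[a=b]+o(1)$ uniformly over all pairs.

Now let $x',x''$ lie within $C\sqrt{\log M}$ of $x$. Each $u^m$ moves by $O(\sqrt{\log M})$ in Euclidean norm. So $O(M^{2/3}\log M)$ units have a different sign at $x'$ or $x''$ than at $x$. Let $\Delta$ denote differences between $x'$ and $x''$. We have $\Delta h^m=D^m(x)\Delta u^m+r^m$, where $r^m$ is supported on those units and $|r^m_j|\le|\Delta u^m_j|$. Thus $\|r^m\|_1\le CM^{1/3}\sqrt{\log M}\,\|\Delta x\|$, and (A.3) yields

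$$\Delta u_a=\nabla u_a(x)\cdot\Delta x+\sum_{m<l}\frac{\partial u_a}{\partial h^m}(x)\cdot r^m=\nabla u_a(x)\cdot\Delta x+o(1)\|\Delta x\|.$$

Taking $\Delta x=V_I(\xi-\xi')$ proves (A.2). ∎

**Lemma A2.** *There is a constant $K_0$ such that, with high probability, every nonzero multilinear polynomial $Q$ of degree at most $k$ in the variables $D_a$ satisfies $\gamma\{x:Q(D(x))\ne0\}\ge M^{-K_0}$.*

*Proof.* Let $\zeta$ be a negative power of $M$, chosen below. Choose a constant $C_1\ge2$ such that, under the norm bounds, a shift by $4\zeta V_I\chi$ with $\chi\in\{\pm1\}^I$ and $|I|\le k$ changes every preactivation by at most $C_1\zeta$. For $|I|=r\le k$, let $Z_I$ be the set of inputs at which all units of $I$ and at least one further unit have $|u_a|\le C_1\zeta$.

The biases are independent and have bounded densities. Conditioning layer by layer therefore gives $\mathbb E\gamma(Z_I)\le CM\zeta^{r+1}$. By Markov's inequality and a union bound, with high probability

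$$\gamma(Z_I)\le M^{k+2}\zeta^{r+1}\quad\text{for all }I.$$

Fix a teacher satisfying this and Lemma A1. We may assume that $Q$ is nonconstant. Let $I$ index a monomial of maximal degree in $Q$.

For $x\in\mathcal G$, the map $\xi\mapsto\xi-u_I(x+V_I\xi)$ is a contraction of the cube $\|\xi\|_\infty\le2B\sqrt{\log M}$ into itself. Its fixed point $\xi_x$ satisfies $u_I(x+V_I\xi_x)=0$.

Draw $x\sim\gamma$ and an independent uniform $\xi\in[-R,R]^I$, and set $y=x+V_I\xi$. With probability at least $\frac34(\zeta/R)^r$, we have $x\in\mathcal G$ and $\|\xi-\xi_x\|_\infty\le\zeta$. Since $\|V_I\xi\|^2\le C\log M$, (A.1) with $q=2k+2$ gives

$$\Pr(y\in Z_I)\le M^{K_1}\zeta^{r+1/2},$$

where $K_1$ does not depend on $\zeta$. Set $\zeta=M^{-2K_1-2}$. Then, with probability at least $\frac12(\zeta/R)^r$, the preceding event holds and $y\notin Z_I$.

On this event consider the points $y_\chi=y+4\zeta V_I\chi$. By (A.2), $|u_a(y)|\le\frac32\zeta$ and $u_a(y_\chi)$ has sign $\chi_a$ for every $a\in I$. All other units keep their signs, because $y\notin Z_I$. Consequently

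$$\sum_\chi\Big(\prod_{a\in I}\chi_a\Big)Q(D(y_\chi))$$

equals the nonzero coefficient of $\prod_{a\in I}D_a$. For some fixed $\chi$, therefore, $Q(D(y_\chi))\ne0$ with probability at least $2^{-r-1}(\zeta/R)^r$. The point $y_\chi$ is $x$ plus an independent shift of squared norm $O(\log M)$. Applying (A.1) with $q=2$ finishes the proof. ∎

### A.2 The set of global minima

**Lemma A3.** *There is a constant $K$ such that, for $T\ge M^K$, with high probability every global minimum in the teacher's architecture is a rescaling of $\theta^*$, up to permutations within hidden layers.*

The proof uses the path representation of a network [20] and dimension over $\mathbb Q$, an idea from algebraic complexity [19]. Primes denote quantities of a global minimum $\theta$.

*Proof.* When $T=\infty$, a global minimum equals $f^*$ everywhere and so fits any auxiliary sample. We may thus assume $T<\infty$.

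**(i) Many rich batches.** Call a set of inputs *rich* if no nonzero multilinear polynomial of degree at most $k$ in the teacher's $D_a$ vanishes on it. These polynomials form a space of dimension $O(M^k)$.

Suppose that some nonzero polynomial vanishes on the samples seen so far. By Lemma A2, one of the next $\lceil M^{K_0+1}\rceil$ samples reduces the dimension of the space of vanishing polynomials, except with probability $e^{-M}$. With $K=K_0+k+4$, the sample therefore contains $P+1$ disjoint rich batches with high probability.

**(ii) Equality of affine pieces.** Almost surely, the teacher's parameters and all sample coordinates are algebraically independent over $\mathbb Q$. Freezing the activation patterns at a sample $x$ gives

$$f^*(x)=g\cdot x+g_0,\qquad f_\theta(x)=g'\cdot x+g_0',$$

where the coefficients are integer polynomials in $\theta^*$ and $\theta$, respectively.

If $(g,g_0)\ne(g',g_0')$, the equation $f_\theta(x)=f^*(x)$ expresses one coordinate of $x$ rationally in $\theta$, $\theta^*$ and the other coordinates of $x$. If this happens at $m$ samples, the field generated by $\theta$, $\theta^*$ and the samples has $2P+TM_0-m$ generators. It contains $P+TM_0$ algebraically independent numbers, so $m\le P$. Hence the affine pieces agree throughout some rich batch $\mathcal S$.

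**(iii) Matching paths.** A path $p=(p_1,\dots,p_H)$ selects one unit in each hidden layer. Put $D_p=\prod_lD_{(l,p_l)}$. Let $w_p$ be row $p_1$ of $W^1$ multiplied by the weights along $p$ to the output. On $\mathcal S$,

$$\sum_pD_pw_p=\sum_qD'_qw'_q. \tag{A.4}$$

The first coordinates of the $w_p$ are distinct monomials in the teacher's weights, so they are linearly independent over $\mathbb Q$. Apply to the first coordinate of (A.4) a $\mathbb Q$-linear functional that isolates one of them. This shows that each $D_p$ lies in the span of the $D'_q$, as functions on $\mathcal S$.

The $D_p$ are linearly independent by richness, and both networks have equally many paths. Hence the two families are bases of the same space.

Write $D'_q=\sum_pc_pD_p$. This function equals its square on $\mathcal S$. By richness, the polynomial $\sum_pc_pD_p$ takes values in $\{0,1\}$ on the entire Boolean cube. Evaluating it at the indicator of a path gives $c_p\in\{0,1\}$. Evaluating it at the all-ones point gives $\sum_pc_p\le1$. So there is a bijection $\tau$ of paths with $D'_q=D_{\tau(q)}$ on $\mathcal S$. By (A.4), $w'_q=w_{\tau(q)}$.

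**(iv) Matching units.** Regard paths as sets of units. Let $q,\tilde q$ have Hamming distance $j$. Each of the $2^j$ paths $r\subset q\cup\tilde q$ has a complementary path $\tilde r$ with $D'_rD'_{\tilde r}=D'_qD'_{\tilde q}$. Richness gives $\tau(r)\subset\tau(q)\cup\tau(\tilde q)$. Thus $\tau$ does not decrease distances. Summing over all pairs shows that it preserves them.

An isometry of a Hamming space permutes the coordinates and relabels each one. Indeed, it permutes the $H$ cliques formed by the neighbors of a base point, and every point is determined by which of those neighbors lie on geodesics to it. So $\tau(q)_{\pi(l)}=\tau_l(q_l)$ for a permutation $\pi$ of the layers and bijections $\tau_l$.

The rows of the teacher's $W^1$ are pairwise nonparallel, so $\pi(1)=1$. The mixed second differences of $\log\|w_p\|$ in two adjacent coordinates are nonzero, by algebraic independence. Those of $\log\|w'_q\|$ in nonadjacent coordinates vanish. Hence $\pi^{-1}$ preserves adjacency and is the identity. After relabeling units, $w'_p=w_p$ and $D'_p=D_p$ on $\mathcal S$.

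**(v) Recovering the scales.** The ratios $W'^l_{ij}/W^l_{ij}$ have product one along every route from an input coordinate to the output. Their product along a route from an input to unit $(l,i)$ therefore depends only on that unit. Call it $s^l_i\ne0$. With $s^0=s^L=1$, we obtain $W'^l_{ij}=s^l_iW^l_{ij}/s^{l-1}_j$.

At a point of $\mathcal S$ with an active path, the two networks have the same active paths and hence the same activation pattern. There $g_0'-g_0=Q(D)$ for a fixed polynomial $Q$. Its constant term is $b'^L-b^L$. Its other monomials are the partial paths from a unit $(l,i)$ to the output, with coefficients that are nonzero multiples of $b'^l_i/s^l_i-b^l_i$.

Thus $QD_p$ vanishes on $\mathcal S$ for every $p$. If $Q\ne0$, choose $p$ disjoint from a monomial of maximal degree in $Q$. Then $QD_p$ is a nonzero polynomial of degree at most $k$ after reduction by $D_a^2=D_a$, which contradicts richness. Hence $b'^l_i=s^l_ib^l_i$.

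Finally, induct on $l$. If the earlier scales are positive, then $u'^l_i=s^l_iu^l_i$. Both preactivations are positive at a point of $\mathcal S$ where a path through $(l,i)$ is active. So $s^l_i>0$. ∎

### A.3 Theorem 1

We first show that most entries of the teacher's mean gradient have their natural size.

**Lemma A4.** *For every $\varepsilon>0$ there is $c>0$ such that, for large $M$, $T\ge M^K$ and any fixed indices, each of the following has probability at least $1-\varepsilon$:*

$$|\hat{\mathbb E}\delta^1_i|\ge\frac c{\sqrt M},\qquad|\hat{\mathbb E}\,\delta^l_ih^{l-1}_j|\ge\frac c{\sqrt M}\quad(2\le l\le H),\qquad\hat{\mathbb E}h^H_j\ge c.$$

*Proof.* Fix two hidden units $a,b$. Their second moments over the teacher and the input are bounded. So there is a constant $R_1$ such that, with probability at least $1-\varepsilon/4$, we have $|u_a|,|u_b|\le R_1$ on a subset of $\mathcal G$ of measure at least $1/2$. By (A.2), a shift by $(2R_1+2)(v_a+v_b)$ makes both preactivations at least $1$ on this subset. From (A.1) and Chebyshev's inequality, with probability at least $1-\varepsilon/3$,

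$$\hat{\mathbb E}\,\mathbf 1[u_a\ge1,\ u_b\ge1]\ge c_1 \tag{A.5}$$

for a constant $c_1>0$. This gives the third claim.

For the second, set $y^l=z^l=e_i$ and, for $l<m\le H$, set $y^m=D^mW^my^{m-1}$ and $z^m=W^mz^{m-1}$. Then $\delta^l_i=D_{(l,i)}W^Ly^H$.

Given the input and the earlier layers, $y^m\cdot z^m$ is a sum of $M_m$ independent terms. Each has variance $O(M^{-2})$ under the norm bounds. Each has mean $\sigma_w^2\,y^{m-1}\cdot z^{m-1}/(2M_{m-1})$, because negating a row and its bias switches the unit's state and preserves the product of the two linear factors. Hence $y^H\cdot z^H$ converges in probability to a constant $\rho>0$.

This inner product is bounded under the norm bounds, and $h_j^{l-1}$ has a bounded second moment. The Cauchy–Schwarz and Markov inequalities give $\hat{\mathbb E}[h_j^{l-1}|y^H\cdot z^H-\rho|]\to0$ in probability.

Let $\psi=\hat{\mathbb E}[D_{(l,i)}h^{l-1}_jy^H]$. The vector $z^H$ does not depend on the input. By (A.5) for the units $(l,i)$ and $(l-1,j)$, with probability at least $1-\varepsilon/2$ we have $\psi\cdot z^H\ge\rho c_1/2$ and $\|z^H\|\le C$. Hence $\|\psi\|\ge c$.

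Now $\hat{\mathbb E}\,\delta^l_ih^{l-1}_j=W^L\psi$, and $W^L$ is independent of $\psi$. This quantity is conditionally Gaussian with variance $\sigma_w^2\|\psi\|^2/M_H$, which proves the second claim. Replacing $h_j^{l-1}$ by $1$ proves the first. ∎

**(i) Lower bound.** Apply Lemma A4 with a smaller $\varepsilon$, followed by Markov's inequality. With probability at least $1-\varepsilon/3$, at least $7/8$ of the entries in each of its $L$ arrays satisfy the stated bound.

By Lemma A3, it suffices to consider an arbitrary rescaling $(s^l_i)$. Let $m_l$ be a median of the scales in layer $l$. At least a quarter of the pairs $(i,j)$ satisfy $s^l_i\le m_l$ and $s^{l-1}_j\ge m_{l-1}$. At least an eighth also satisfy the bound of Lemma A4. The same counting applies to the two one-index arrays. Using (1) on the first-layer biases, the middle weights and the output weights gives

$$\lambda_{\max}\ge\frac c{m_1^2},\qquad\lambda_{\max}\ge cM\frac{m_{l-1}^2}{m_l^2}\quad(2\le l\le H),\qquad\lambda_{\max}\ge cMm_H^2.$$

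Multiplying these $L$ inequalities yields $\lambda_{\max}^L\ge cM^{L-1}$.

**(ii) Upper bound.** With high probability, $\|\delta^l(x)\|\le C$ for all $x$, $\hat{\mathbb E}\|h^l\|^2\le CM$, and $\|\hat{\mathbb E}xx^\top\|\le C$. Rescale all of layer $l$ by $s_l$, where $s_l^2=M^{-(L-l)/L}$.

The block of $W^1$ has norm at most $C/s_1^2$, since $\hat{\mathbb E}((\delta^1)^\top Vx)^2\le C\|V\|_F^2$. For $l\ge2$, the block of $W^l$ has trace at most $CMs_{l-1}^2/s_l^2$. The block of $b^l$ has trace at most $C/s_l^2$. Each bound is $O(M^{1-1/L})$. ∎

### A.4 Construction of flat copies

From now on, $T=\infty$. Put $\omega(x)=(1+x_1^2)(1+x_2^2)$.

**Lemma A5.** *Consider any ReLU network with $M_0\ge2$ and $L\ge3$ such that*

$$\|\delta^l(x)\|^2\le B\quad(1\le l\le L),\qquad\mathbb E[\|h^l\|^2\mid x_1,x_2]\le\Gamma_l\,\omega(x)\quad(1\le l\le H).$$

*Choose positive integers $n_2,\dots,n_H$ and positive numbers $s_1,\dots,s_H$, and set $n_1=n_L=s_L=1$. For every $\varepsilon>0$ there is a copy of depth $L$, with hidden widths at most $2n_lM_l+2n_{l+1}+4$, such that*

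$$\lambda_{\max}(F^\circ)\le\varepsilon+4B\sum_{l=1}^H\left(\frac1{n_ls_l^2}+\frac{\Gamma_ls_l^2}{n_ln_{l+1}s_{l+1}^2}\right). \tag{A.6}$$

*Proof.* **(i) An identity.** For layer $l$, let $z=x_1$ if $l$ is odd and $z=x_2$ if $l$ is even, and write $n=n_l$. Choose $t_1<\dots<t_{n-1}$ that divide the line into $n$ intervals, each of mass $2/n$ under the measure $(1+z^2)\gamma(dz)$. Define

$$G_k^+=\phi(z-t_k),\qquad G_k^-=\phi(t_k-z),\qquad G_0^-=G_n^+=0.$$

For every $u$ and $\beta\ge1$,

$$\phi(u)=\sum_{k=1}^n\phi(u-\beta G^-_{k-1}-\beta G^+_k)-\sum_{k=1}^{n-1}\phi(u-\beta G^-_k-\beta G^+_k). \tag{A.7}$$

To check this, let $z$ lie inside interval $j$.

- For $k<j$, term $k$ of each sum has argument $u-\beta G_k^+$.
- For $k\ge j$, term $k+1$ of the first sum and term $k$ of the second have argument $u-\beta G_k^-$.

These pairs cancel, and the remaining term $j$ is $\phi(u)$. Continuity covers the endpoints. The identity is an inclusion–exclusion formula, related in spirit to the subdivisions in [21].

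**(ii) The network.** Replace each unit of layer $l$ by $2n_l-1$ *replicas*, whose outputs are $s_l$ times the terms of (A.7). The next layer reads their signed sum divided by $s_l$, which is the original activation.

To supply $G_k^\pm$, add *gate* units to layer $l-1$ with outputs $G_k^\pm/\beta$. To make $z$ available to the gates, add four *carrier* units to each hidden layer with outputs $\phi(\pm x_1)/\beta$ and $\phi(\pm x_2)/\beta$. Layer $1$ needs no gates because $n_1=1$. This network is a copy with the stated widths.

**(iii) Backpropagated signals.** Fix $x$ off the interval endpoints. An inactive gate has signal zero. An active gate feeds exactly one canceling pair of replicas for each original unit. The two replicas have equal preactivations, equal weights from the gate, and opposite outgoing weights. So an active gate also has signal zero. Carriers feed only gates and carriers, and their signals vanish as well.

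The same pairing shows that the signed sum of $\phi'$ over the replicas of a unit equals $\phi'(u)$. By downward induction, the signal of a replica of $(l,i)$ is

$$\pm\frac1{s_l}\frac{\partial f}{\partial h_i^l}\,\phi'(\text{preactivation of the replica}),$$

where $\partial f/\partial h^l_i$ is taken in the original network.

**(iv) The FIM.** Let $\beta\to\infty$. For almost every $x$, all replicas except term $j$ of the first sum eventually become inactive, and the outputs of gates and carriers tend to zero. Every parameter derivative is bounded by a constant times $1+\|x\|$, uniformly in $\beta$. By dominated convergence, $F$ tends to the second-moment matrix of the limiting gradient.

That gradient equals $(s_l/s_{l+1})\delta^{l+1}(h^l)^\top$ on the weights between the selected replicas of layers $l$ and $l+1$. It equals $\delta^l/s_l$ on the biases of the selected replicas, $\delta^1x^\top/s_1$ on the original first-layer weights, and $1$ on the output bias. All other entries are zero.

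Different pairs of intervals use disjoint weights, so the limiting block of layer $l+1$ is itself block diagonal. Adjacent layers use independent coordinates. Each sub-block therefore has trace at most

$$\frac{s_l^2}{s_{l+1}^2}\,B\,\Gamma_l\cdot\frac2{n_l}\cdot\frac2{n_{l+1}}.$$

Likewise, the bias block of layer $l$ has norm at most $2B/(n_ls_l^2)$. The block of first-layer weights has norm at most $B/s_1^2$. Summing these bounds and taking $\beta$ large proves (A.6). ∎

If the original preactivations are nonzero almost everywhere, so are the new ones for all but countably many $\beta$. Thus the FIM of the copy is the actual curvature of the loss. To fill a layer to a prescribed width, add units with zero weights and bias $-1$, which contribute nothing to $F$.

### A.5 Theorem 2

**(i) Upper bounds.** For $L=2$, use any network computing $f$. For $L\ge3$, fix such a network, so that $B$ and the $\Gamma_l$ are finite constants. Apply Lemma A5 with $n_2=\dots=n_H=n$, where $n$ is proportional to $N$.

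For $L=3$, take $s_1^2=n^{2/3}$ and $s_2^2=n^{1/3}$. Every term of the sum in (A.6) is $O(n^{-2/3})$. For $L\ge4$, take $s_1^2=s_2^2=n$ and $s_l=1$ for $l\ge3$. Every term is $O(1/n)$.

**(ii) A lower bound for every depth.** Choose a ball of radius $3r$ about a point $x_0$ on which $f$ is affine with nonzero gradient. Fix a smaller ball $\mathcal B$ inside it. Consider any network of width at most $N$ that computes $f$, and write $\lambda=\lambda_{\max}(F^\circ)$. For unit $k$ of the last hidden layer, let

$$a_k=|W^L_{1k}|,\qquad p_k=\gamma(\mathcal B\cap\{u^H_k>0\}),\qquad m_k=\mathbb Eh^H_k.$$

Discard the units with $p_k\le\gamma(\mathcal B)/(2N)$. On a subset of $\mathcal B$ of at least half its measure, all discarded units are inactive. There $|f-b^L|\le\sum_{k\text{ kept}}a_kh_k^H$.

Since $f$ is affine and nonconstant on $\mathcal B$, the integral of $|f-b^L|$ over any such subset is at least a constant $c>0$, whatever $b^L$ is. Thus $\sum_ka_kp_km_k\ge c/N$. Writing $ap=(a_kp_k)_k$, we obtain

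$$\|ap\|\,\|m\|\ge c/N. \tag{A.8}$$

The mean gradient with respect to $W^L$ is $m$, and the mean gradient with respect to $b^H$ has norm at least $\|ap\|$. Inequality (1), which also applies to $F^\circ$, gives

$$\lambda\ge\|m\|^2+\|ap\|^2\ge c/N,\qquad\lambda_{\max}(F)\ge1+c/N.$$

Together with (i) and (2), this settles $L\ge4$.

**(iii) Depths two and three.** Let $w_j$ be the rows of $W^1$. Let $J$ index the first-layer units that are active somewhere within distance $r$ of $x_0$, and put $S^2=\sum_{j\in J}\|w_j\|^2$.

Let $v$ be the unit vector along $\nabla f(x_0)$. Perturb $b^1_j$ in the direction $w_j\cdot v$ for $j\in J$. Almost everywhere within distance $r$ of $x_0$, the resulting derivative of the output is $\partial_vf$, a nonzero constant. The direction has norm at most $S$, so

$$\lambda S^2\ge c. \tag{A.9}$$

For $j\in J$ with $w_j\ne0$, we have $u_j^1(x_0)\ge-r\|w_j\|$. Hence $h_j^1\ge r\|w_j\|/2$ on the ball of radius $r/2$ about $x_0+2rw_j/\|w_j\|$. Fix a finite $1/8$-net of the unit sphere. That ball contains the ball of radius $r/4$ about $x_0+2re$ for some $e$ in the net.

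By the pigeonhole principle, one ball $\mathcal B$ of this finite family serves a subset $J'\subset J$ with $\sum_{j\in J'}\|w_j\|^2\ge cS^2$. Let $y$ be the unit vector proportional to $(\|w_j\|\mathbf 1[j\in J'])_j$. Then $y\cdot h^1\ge0$ everywhere and $y\cdot h^1\ge cS$ on $\mathcal B$. The constant in (A.8) can be taken uniform over the finite family.

For $L=2$, the output weights give $\lambda\ge(\mathbb E\,y\cdot h^1)^2\ge cS^2$. Multiplying by (A.9) yields $\lambda^2\ge c$.

For $L=3$, the middle weights give

$$\lambda\ge\|\mathbb E[\delta^2(h^1)^\top]y\|^2=\sum_ka_k^2\big(\mathbb E[\mathbf 1[u_k^2>0]\;y\cdot h^1]\big)^2\ge cS^2\|ap\|^2.$$

Multiply this by (A.9) and by $\lambda\ge\|m\|^2$. Then (A.8) yields $\lambda^3\ge c/N^2$. ∎

### A.6 Theorem 3

With high probability, the teacher satisfies the hypotheses of Lemma A5 with $B=O(1)$ and $\Gamma_l=O(M)$. By (2), it suffices to make the sum in (A.6) tend to zero.

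**(i) Same depth.** Put $\nu=M^{(L-1)/(2L-4)}$, so that $\nu^2\ge M$. The assumption on $N$ allows $n_2=\dots=n_H=\kappa\nu$ with $\kappa\to\infty$. Choose

$$s_1^2=\sqrt\kappa,\qquad s_l^2=\sqrt\kappa\,\frac M\nu\Big(\frac M{\nu^2}\Big)^{l-2}\quad(2\le l\le H).$$

Then $s_l^2\ge s_H^2=\sqrt\kappa\,\nu/M$ for $2\le l\le H$.

The terms $1/(n_ls_l^2)$ are at most $\kappa^{-1/2}$. The terms containing $\Gamma_l$ are $O(\kappa^{-1})$ for $l=1$, $O(\kappa^{-2})$ for $1<l<H$, and $O(\kappa^{-1/2})$ for $l=H$.

**(ii) Greater depth.** Append $R=\lceil L/2\rceil$ hidden layers, each with two units that output $\phi(f^*)$ and $\phi(-f^*)$. Their difference reproduces $f^*$, and the depth becomes $\lceil3L/2\rceil$. The backpropagated signals remain bounded.

With high probability, $f^*$ is $O(1)$-Lipschitz. The second moment of $f^*(0,0,x_3,\dots)$ over the teacher and the input is bounded. By Markov's inequality, we may take $\Gamma_l=\log M$ for the new layers with high probability.

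Apply Lemma A5 to this network, with $n_l=1$ in the old layers and $n_l=M$ in the new ones. All widths are $O(M)$. With $\kappa=\log^2M$, choose

$$s_l^2=\kappa^lM^{l-1}\quad(l\le H),\qquad s_{H+j}^2=\kappa^{H+j}M^{H+1-2j}\quad(1\le j\le R).$$

Since $2R\le H+2$, every term $1/(n_ls_l^2)$ is at most $1/\kappa$. Every term containing $\Gamma_l$, except the last, is $O(\log M/\kappa)$. The last equals $\kappa^{H+R}M^{H-2R}\log M$, which tends to zero because $2R\ge H+1$. ∎
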